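\documentclass[11pt]{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\AVar}{AVar}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclarePairedDelimiter{\ang}{\langle}{\rangle}
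\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{A locality threshold for efficient estimation of Boltzmann machines\\via proper scoring rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much efficiency a local proper scoring rule must lose on the Boltzmann machine with $p$ units.
A rule is $r$-local if the score of a state uses the unnormalized density only within Hamming distance $r$ of that state.
For rules with bounded entropy, we locate the critical radius to within $O(\log p)$.
If $r\leq p-C\log p$, every rule has worst-case efficiency zero relative to maximum likelihood, whereas $r=p-2$ allows full efficiency at every parameter.
Without any bound on the entropy, worst-case efficiency is zero for $r\leq p/2-3\sqrt{p\log p}$, and it decays exponentially in the parameter norm, uniformly over all rules.
No single distribution is responsible: each parameter admits a $5$-local rule that is fully efficient there.
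\end{abstract}

\section{Introduction}

The fully visible Boltzmann machine on $\X\coloneqq\{\pm1\}^p$ is the model
\[
p_\theta(x)=\frac{\exp\ang{\theta,T(x)}}{Z(\theta)},\qquad
T(x)\coloneqq\bigl((x_j)_{j},(x_jx_k)_{j<k}\bigr),\qquad \theta\in\R^d,\quad d=\frac{p(p+1)}2.
\]
Pseudolikelihood \citep{Besag1975} and ratio matching \citep{Hyvarinen2007} avoid the constant $Z(\theta)$ by comparing each observation with nearby states.

\citet{Nagai2026} place these methods in a class of proper scoring rules indexed by a linear operator $\LL$ and a concave function $h$.
They characterize efficiency through an induced Stein operator, and deduce that pseudolikelihood is efficient at every $\theta$ when $p\leq3$ (their Proposition~5).
Their class leaves much freedom, since $\LL$ may reach further and $h$ may be tailored to the model.
One might hope that this freedom keeps the variance within a constant factor of the Cram\'er--Rao bound for larger $p$, if the constant may depend on $p$.

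In this paper, we show that this requires an almost global scoring rule.
Call a rule $r$-local if it reads the density only within Hamming distance $r$ of the observation, and regular if its entropy is bounded.
Let $r^\ast(p)$ be the least $r$ for which some regular $r$-local proper scoring rule has relative efficiency bounded away from zero on $\R^d$.
Theorem~\ref{thm:regular} gives
\[
p-O(\log p)\leq r^\ast(p)\leq p-2.
\]
Thus a rule fails even if it reads the density at all but $p^{O(\log p)}$ of the $2^p$ states.
The upper bound is elementary, and for $p=3$ it is the result of Nagai and Yano; our contribution is the lower bound.
Theorem~\ref{thm:general} removes regularity for radii up to $(1/2-o(1))p$, and so covers every concave $h$.

\subsection{Related work}

\paragraph{Scoring rules}
Local proper scoring rules on discrete spaces were introduced by \citet{Dawid2012} and studied further by \citet{Kanamori2017}.
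\citet{Liang2008} compared composite likelihoods with different blocks, and \citet{Marlin2011} compared pseudolikelihood with ratio matching.
\citet{Mardia2009} showed that composite likelihood can be fully efficient in closed exponential families.

The closest lower bound is due to \citet{Koehler2023}.
They proved that score matching is inefficient in the presence of a sparse cut, once a statistic adapted to the cut is added to the model.
\citet{Wenliang2020} described the underlying blindness to the weights of separated modes, and \citet{Qin2024} showed that changing the operator can repair it for certain mixtures.
We also exploit separated modes.
However, those lower bounds concern a given loss, whereas we fix the model and allow every local loss.
We know of no earlier bound of this kind.

\paragraph{Quadratic functions on the cube}
Theorem~\ref{thm:regular} uses a hypermetric facet of the marginal polytope.
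Such facets, and the idea of lifting them to higher dimensions, are classical \citep{Padberg1989,Deza1992}.
We construct one with a prescribed distance property.
Theorem~\ref{thm:general} uses the near-optimal solutions of random number partitioning.
Their large mutual distance is a known phenomenon \citep{Borgs2009,Gamarnik2023}.
We show in addition that they determine every quadratic function.

\subsection{Organization}
Section~\ref{sec:preliminaries} fixes the definitions.
Section~\ref{sec:main} contains the two theorems, and Section~\ref{sec:examples} gives examples that show their scope.
Three auxiliary propositions are proved in the appendices.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}

Throughout, $p\geq3$, $r\geq1$, and $\dist$ is the Hamming distance.
Put $f_\theta\coloneqq\ang{\theta,T}$ and $\tilde p_\theta\coloneqq e^{f_\theta}$.
A \emph{quadratic} is a multilinear polynomial of degree at most two, and $V\coloneqq\{f_\theta+c\mid\theta\in\R^d,c\in\R\}$ is the space of quadratics on $\X$.
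A subset of a cube is \emph{determining} if no nonzero quadratic vanishes on it.
For functions on $\X$, products are pointwise and $\ang{u,v}\coloneqq\sum_xu(x)v(x)$.
Let $\Q\coloneqq(0,\infty)^\X$.

\subsection{Local scoring rules}

A scoring rule is a map $S\colon\X\times\Q\to\R$ that is twice continuously differentiable in $q\in\Q$ and unchanged when $q$ is rescaled.
Write $S(q)\coloneqq S(\,\cdot\,,q)$.
The rule is proper if $\ang{q,S(q)}\leq\ang{q,S(q')}$ for all $q,q'\in\Q$.
Its entropy $H(q)\coloneqq\ang{q,S(q)}$ is then concave and $1$-homogeneous, and $\nabla H=S$ \citep[Theorem~2.4]{Dawid2012}.
The next two notions are also taken from that paper.

\begin{definition}
A proper scoring rule is \emph{$r$-local} if $S(x,q)$ depends on $q$ only through the values $q(y)$ with $\dist(x,y)\leq r$.
It is \emph{regular} if $H$ is bounded on the probability vectors in $\Q$.
\end{definition}

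\subsection{Stein operators and efficiency}

The Stein operator and the Dirichlet form of \citet{Nagai2026} can be written as
\[
\A_\theta g\coloneqq\nabla^2H(p_\theta)(gp_\theta),\qquad \EE_\theta(f,g)\coloneqq-\E_\theta[f\A_\theta g].
\]
The form $\EE_\theta$ is symmetric and positive semidefinite.
We have $\A_\theta1=0$ and $\partial_{\theta_j}S(p_\theta)=\A_\theta T_j$.
Put $G(\theta)_{jk}\coloneqq\EE_\theta(T_j,T_k)$.
As in their condition R1, we consider only rules for which $G(\theta)$ is nonsingular at every $\theta$.
The influence function and the asymptotic variance of the minimum score estimator are
\[
\varphi_\theta(x)\coloneqq-G(\theta)^{-1}\nabla_\theta S(x,p_\theta),\qquad
\AVar(\theta)\coloneqq\E_\theta[\varphi_\theta\varphi_\theta^\top].
\]
With the Fisher information $I(\theta)\coloneqq\Cov_\theta(T)$, the \emph{relative efficiency} is
\[
\eff_S(\theta)\coloneqq\min_{\eta\neq0}\frac{\eta^\top I(\theta)^{-1}\eta}{\eta^\top\AVar(\theta)\eta}\in(0,1].
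\]

For $g\colon\X\to\R$, let $\xi_\theta(g)\coloneqq\E_\theta[g\varphi_\theta]$.
The following lemma collects the properties of this linear map.

\begin{lemma}
\label{lem:influence}
For all $g,\nu\in\R^\X$, $\eta\in\R^d$ and $c\in\R$:
\begin{enumerate}
\item $\nabla_\theta\ang{\nu,S(p_\theta)}=-G(\theta)\xi_\theta(\nu/p_\theta)$;
\item $\xi_\theta(f_\eta+c)=\eta$;
\item $\Var_\theta[f_{\xi_\theta(g)}]\leq\E_\theta[g^2]/\eff_S(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is the definition of $\varphi_\theta$.
Part (2) holds because $\E_\theta[\varphi_\theta]=0$ and $\E_\theta[\varphi_\theta T^\top]$ is the identity matrix.
For (3), write $\xi=\xi_\theta(g)$.
The Cauchy--Schwarz inequality gives
\[
(\xi^\top I\xi)^2=\E_\theta[g\ang{I\xi,\varphi_\theta}]^2\leq\E_\theta[g^2]\,\xi^\top I\AVar I\xi\leq\E_\theta[g^2]\,\xi^\top I\xi/\eff_S(\theta).\qedhere
\]
\end{proof}

\section{Main results}
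\label{sec:main}

\subsection{The threshold for regular scoring rules}

\begin{theorem}
\label{thm:regular}
There is an absolute constant $C$ with the following properties.
\begin{enumerate}
\item If $r\leq p-C\log p$, every regular $r$-local proper scoring rule satisfies $\inf_{\theta\in\R^d}\eff_S(\theta)=0$.
\item Some regular $(p-2)$-local proper scoring rule satisfies $\eff_S(\theta)=1$ for all $\theta\in\R^d$.
\end{enumerate}
\end{theorem}

The lower bound rests on an energy function whose ground states span a facet of the marginal polytope, and which has first excited states far from all ground states.

\begin{definition}
A quadratic $t\colon\X\to\{0,1,2,\dots\}$ is an \emph{$r$-separating facet} if
\begin{enumerate}
\item every quadratic that vanishes on $A\coloneqq\{t=0\}$ is a multiple of $t$;
\item some nonempty set $B\subset\{t=1\}$ is at distance more than $r$ from $\{t\leq1\}\setminus B$.
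\end{enumerate}
\end{definition}

As the temperature falls, $B$ becomes rarer, and an efficient rule must score it worse.
At the same time $B$ dominates its own neighborhood, so a local rule must score it almost perfectly.
The next proposition makes this conflict precise.

\begin{proposition}
\label{prp:criterion}
If an $r$-separating facet exists, every regular $r$-local proper scoring rule satisfies $\inf_\theta\eff_S(\theta)=0$.
\end{proposition}

\begin{proof}
Suppose that $\eff_S\geq1/\kappa$ on $\R^d$ for some $\kappa<\infty$.
Fix $a\in A$ and $b\in B$, and let $W\coloneqq\{w\in V\mid w(a)=w(b)=0\}$.
Then $V=\R1\oplus\R t\oplus W$, and restriction to $A$ is injective on $W$.
For a constant $N$ chosen below, parametrize the model, up to scale, by
\[
q_{s,w}\coloneqq\exp\{-N\dist(\,\cdot\,,b)-s(t-1)+w\},\qquad s\in\R,\ w\in W.
\]
Put $\nu\coloneqq e^{-N\dist(\,\cdot\,,b)}1_B$ and $R(s,w)\coloneqq\ang{\nu,S(q_{s,w})}$.

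\emph{Step 1: a descent direction for $R$.}
Let $s\geq0$ and $\norm w_\infty\leq1$.
Let $\theta$ be the parameter of $q=q_{s,w}$, and put $g\coloneqq\nu/q=e^{-w}1_B$.
Write $f_{\xi_\theta(g)}=\alpha t+w'$ up to a constant, with $w'\in W$.
By Lemma~\ref{lem:influence}(1), $R$ has a negative derivative in the direction $(-\alpha,w')$ whenever $\alpha\neq0$.
Parts (2) and (3) of the lemma, applied to $g-t$, give $\beta\in\R$ such that
\[
\sum_xq(x)\{(\alpha-1)t(x)+w'(x)+\beta\}^2\leq\kappa\sum_xq(x)\{g(x)-t(x)\}^2.
\]
The function $g-t$ is uniformly bounded and vanishes on $A\cup\{b\}$, and $q\leq e^{1-N}$ off this set.
Fix $N$ so that the right-hand side is at most $1/16$ for all such $s$ and $w$.

Since $q(b)=1$, we get $|\alpha-1+\beta|\leq1/4$.
Since $q\geq e^{s-Np-1}$ on $A$, we get $w'+\beta=O(e^{-s/2})$ on $A$.
Evaluating at $a$ bounds $\beta$, and injectivity then bounds $w'$.
Hence there is $C_1>0$, independent of $s$ and $w$, with
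\[
|\beta|\leq C_1e^{-s/2},\qquad\norm{w'}_\infty\leq C_1e^{-s/2}.
\]
Fix $s_0\geq0$ with $5C_1e^{-s_0/2}\leq1$.
For $s\geq s_0$ we have $\alpha\geq1/2$.

\emph{Step 2: efficiency keeps $R$ large.}
For $s_1>s_0$, consider the compact set
\[
F\coloneqq\{(s,w)\mid s_0\leq s\leq s_1,\ \norm w_\infty\leq5C_1e^{-s/2}\}.
\]
If $(s,w)\in F$ and $s>s_0$, then $(s-\epsilon\alpha,w+\epsilon w')\in F$ for small $\epsilon>0$, because $5+\epsilon\leq5e^{\epsilon\alpha/2}$.
By Step~1, the minimum of $R$ over $F$ is therefore attained on the face $s=s_0$.
Its value $R_0$ does not depend on $s_1$.
Step~1 also gives a descent direction at the minimizer, which may leave $F$.
So there is $q'\in\Q$ with
\begin{equation}
\label{eq:large}
\ang{\nu,S(q')}<R_0\leq R(s_1,0)\qquad\text{for all }s_1>s_0.
\end{equation}

\emph{Step 3: locality makes $R$ small.}
Let $\rho_s\coloneqq\min\{q_{s,0},e^{-s}\}1_{\X\setminus B}$ for $s\geq0$.
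Every state outside $B$ within distance $r$ of $B$ has $t\geq2$.
Thus $\nu+\rho_s\in\Q$ agrees with $q_{s,0}$ within distance $r$ of $B$, and $R(s,0)=\ang{\nu,S(\nu+\rho_s)}$.
For $0<\epsilon<1$, concavity, propriety and regularity give
\[
(1-\epsilon)R(s,0)\leq H(\nu+\rho_s)-H(\epsilon\nu+\rho_s)\leq\ang{\nu+\rho_s,S(q')}+C_2\norm{\epsilon\nu+\rho_s}_1,
\]
where $C_2$ bounds $|H|$ on probability vectors.
Letting $s\to\infty$ and then $\epsilon\to0$ yields $\limsup_sR(s,0)\leq\ang{\nu,S(q')}$.
This contradicts \eqref{eq:large}.
\end{proof}

Separating facets exist for radii close to the diameter of the cube.
The construction is in Appendix~\ref{sec:facet}.

\begin{proposition}
\label{prp:facet}
There is an absolute constant $C$ such that, for all sufficiently large $p$, an $r$-separating facet exists whenever $r\leq p-C\log p$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
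Part (1) follows from Propositions~\ref{prp:criterion} and~\ref{prp:facet}, after enlarging $C$ so that the statement is vacuous for small $p$.
Part (2) is Example~\ref{exm:block} below.
\end{proof}

\begin{remark}[The role of propriety]
The density ratios on a Hamming ball of radius two determine $\theta$, and hence $Z(\theta)$.
On the model alone, even the log score can therefore be written as a $2$-local formula.
The obstruction comes from requiring such a formula to be proper on all of $\Q$, as a concave $h$ guarantees.
\end{remark}

\subsection{Scoring rules with unbounded entropy}

Step~3 above fails when $H$ is unbounded.
The following theorem allows arbitrary growth of $H$, and its constants do not depend on the rule.

\begin{theorem}
\label{thm:general}
For every sufficiently large $p$, there are $c,C>0$ depending only on $p$ such that every $r$-local proper scoring rule with $r\leq p/2-3\sqrt{p\log p}$ satisfies
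\[
\inf_{\norm\theta\leq K}\eff_S(\theta)\leq Ce^{-cK}\qquad\text{for all }K\geq0.
\]
\end{theorem}

The proof has two ingredients.
The first says that the changes in a local score outside a sparse set $B$ control its changes on $B$.
It is proved in Appendix~\ref{sec:control}.

\begin{proposition}
\label{prp:control}
Let $r<p$, and let $B\subset\X$ be nonempty with pairwise distances at least $r+2$.
There are a finite set $\U\subset V$ and a constant $C$, depending only on $(p,r,B)$, with the following property.
Let $\Phi\colon\Q\to\R$ be convex, $1$-homogeneous and continuously differentiable, with $\nabla\Phi(1)=0$.
Suppose that $\partial_x\Phi(w)$ depends only on the values of $w$ within distance $r$ of $x$.
Put $\varepsilon(u)\coloneqq\sum_{x\notin B}|\partial_x\Phi(e^u)|$.
Then every $u\in V$ within sup-norm distance $1$ of $\conv(\U\cup\{0\})$ satisfies
\[
\norm{\nabla\Phi(e^u)}_1\leq C\Bigl\{\varepsilon(u)+\sum_{u'\in\U}\varepsilon(u')\Bigr\}.
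\]
\end{proposition}

The second provides a sparse set that carries all the Fisher information at low temperature.
It is proved in Appendix~\ref{sec:code}.

\begin{proposition}
\label{prp:code}
For all sufficiently large $p$, there are $\theta_0\in\R^d$ and $c_0\in\R$ such that $B\coloneqq\{f_{\theta_0}\geq c_0\}$ is determining and has pairwise distances greater than $p/2-\frac52\sqrt{p\log p}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We may take $r=\lfloor p/2-3\sqrt{p\log p}\rfloor$.
Take $B$ and $\theta_0$ from Proposition~\ref{prp:code}, and $\U$ from Proposition~\ref{prp:control}.
Let $\U'\subset\R^d$ consist of the coefficient vectors of the elements of $\U$, with constant terms dropped.
Define the bounded convex open sets
\[
\Omega_0\coloneqq\{\eta\mid\norm{f_\eta}_\infty<1/2\},\qquad\Omega\coloneqq\Omega_0+\conv(\U'\cup\{0\}).
\]
Below, $C$ denotes constants that depend only on $p$.
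Fix $k\geq0$ and put
\[
\sigma(\eta)\coloneqq-\tilde p_{k\theta_0}S(p_{k\theta_0+\eta})\in\R^\X.
\]
Let $\tau(\eta)$ be the restriction of $\sigma(\eta)$ to $\X\setminus B$.

For $\eta'\in\Omega_0$ and $q=\tilde p_{k\theta_0+\eta'}$, apply Proposition~\ref{prp:control} to $\Phi(w)\coloneqq\ang{qw,S(q)}-H(qw)$.
Its gradient at $e^{f_{\eta-\eta'}}$ is $e^{f_{\eta'}}\{\sigma(\eta)-\sigma(\eta')\}$, and it is unaffected by constants in the exponent.
Hence, for $\eta\in\overline\Omega$,
\[
\norm{\sigma(\eta)-\sigma(\eta')}\leq C\Bigl\{\norm{\tau(\eta)-\tau(\eta')}+\sum_{u\in\U'}\norm{\tau(\eta'+u)-\tau(\eta')}\Bigr\}.
\]
Let $\bar\sigma$ be the mean of $\sigma$ over $\Omega_0$, and $\bar\tau$ the mean of $\tau$ over $\Omega$.
Averaging over $\eta'$ gives
\[
\norm{\sigma(\eta)-\bar\sigma}\leq C\Bigl\{\norm{\tau(\eta)-\bar\tau}+\int_\Omega\norm{\tau-\bar\tau}\Bigr\}.
\]
The $W^{1,1}$ trace and Poincar\'e inequalities on $\Omega$ \citep{Leoni2017} bound $\int_{\partial\Omega}\norm{\tau-\bar\tau}+\int_\Omega\norm{\tau-\bar\tau}$ by $C\int_\Omega\norm{D\tau}$.

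Write $\theta=k\theta_0+\eta$ and
\[
\Gamma(\eta)\coloneqq Z(\theta)\tr G(\theta)=\sum_{j=1}^d\ang{T_je^{f_\eta},\partial_{\eta_j}\sigma(\eta)}>0.
\]
Integration by parts and the preceding bounds yield
\[
\int_\Omega\Gamma\leq C\int_{\partial\Omega}\norm{\sigma-\bar\sigma}+C\int_\Omega\norm{\sigma-\bar\sigma}\leq C\int_\Omega\norm{D\tau}.
\]
On the other hand, $\nabla_\theta S=-G\varphi_\theta$ implies
$\norm{D\tau(\eta)}\leq C\,\Gamma(\eta)\E_\theta[\norm{\varphi_\theta}1_{\X\setminus B}]$.
So some $\eta\in\Omega$ satisfies $\E_\theta[\norm{\varphi_\theta}1_{\X\setminus B}]\geq1/C$.
By the Cauchy--Schwarz inequality, this $\eta$ has
\[
\tr\AVar(\theta)\geq\frac1{C\,p_\theta(\X\setminus B)}.
\]
Since $B$ is determining, the least eigenvalue of $I(\theta)$ is at least $\min_Bp_\theta/C$.
Therefore
\[
\eff_S(\theta)\leq\frac{\tr I(\theta)^{-1}}{\tr\AVar(\theta)}\leq C\,\frac{p_\theta(\X\setminus B)}{\min_Bp_\theta}\leq Ce^{-k\Delta},
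\qquad\Delta\coloneqq\min_Bf_{\theta_0}-\max_{\X\setminus B}f_{\theta_0}>0.
\]
As $\norm\theta\leq k\norm{\theta_0}+C$ and $\eff_S\leq1$, the theorem follows.
\end{proof}

\begin{remark}[Optimality of the exponential rate]
For pseudolikelihood, $\nabla_\theta S$ and $I(\theta)$ are bounded, and the least eigenvalue of $G(\theta)$ is at least a constant times $\min_xp_\theta(x)$.
Hence $\eff_S(\theta)\geq c'e^{-C'\norm\theta}$ for constants depending on $p$.
Only the constants in the bound of Theorem~\ref{thm:general} can be improved.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Linear operators and concave functions}

The rule that \citet{Nagai2026} associate with $(\LL,h)$ is the gradient of
\[
H(q)=\sum_xq(x)\,h\Bigl(x,\frac{\LL q(x)}{q(x)}\Bigr).
\]
It extends from the model to all of $\Q$.
Indeed, each $q\in\Q$ is a positive combination of the model densities $e^{-N\dist(\,\cdot\,,y)}$ for large $N$.
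So $\LL q(x)/q(x)$ is a convex combination of ratios from the model, and lies in the convex domain of $h(x,\,\cdot\,)$.
The function $H$ is concave, and the rule is proper on $\Q$.

If $\LL q(x)$ involves only states within distance $r$ of $x$, the rule is $2r$-local.
Theorem~\ref{thm:general} then applies to every smooth concave $h$ when $r\leq p/4-\frac32\sqrt{p\log p}$.
This includes the quadratic $h$ of \citet{Lyu2009}, whose entropy can be unbounded.
Pseudolikelihood and ratio matching are regular and $1$-local.
Weighted sums of conditional log scores for blocks of size at most $r$ are regular and $r$-local.

\subsection{Efficient scoring rules}

The first example is a composite likelihood in the spirit of \citet{Mardia2009}.
It equals pseudolikelihood when $p=3$.

\begin{example}[Conditioning on two units]
\label{exm:block}
Let $S(x,q)\coloneqq-\sum_{j<k}\log q(x\mid x_j,x_k)$.
This rule is proper, regular and $(p-2)$-local, and
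\[
\A_\theta g=\sum_{j<k}\bigl(\E_\theta[g\mid X_j,X_k]-g\bigr),\qquad
\EE_\theta(g,g)=\sum_{j<k}\E_\theta\Var_\theta[g\mid X_j,X_k].
\]
The form vanishes only on constants, so $G(\theta)$ is nonsingular.
Every function of two units is a quadratic, so $\A_\theta V\subset V$ and the components of $\varphi_\theta$ lie in $V$.
Lemma~\ref{lem:influence}(2) then forces $\varphi_\theta=I(\theta)^{-1}(T-\E_\theta T)$, that is, $\eff_S(\theta)=1$.
\end{example}

The second example shows that the infimum in the theorems cannot be replaced by a fixed hard parameter.

\begin{example}[A $5$-local rule tuned to one parameter]
\label{exm:oracle}
Fix $\theta^\star$, and let $\Pi$ be the orthogonal projection onto $V$ in $L^2(p_{\theta^\star})$.
Let $\pi_zw$ be the quadratic that interpolates $w$ on the ball of radius two about $z$.
For $\dist(z,y)=3$, put $\Delta_{zy}w\coloneqq w(y)-\pi_zw(y)$, and write $\operatorname{avg}$ for the average over these pairs.
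Up to sign, the $\Delta_{zy}$ are the third mixed differences, so their common kernel is $V$.
Since $\Pi-\operatorname{avg}\pi_z$ vanishes on $V$, there are $v_{zy}\in V$ such that the maps $\Pi_{zy}w\coloneqq\pi_zw+(\Delta_{zy}w)v_{zy}$ average to $\Pi$.
Define
\[
H(q)\coloneqq-\operatorname{avg}\sqrt{w(z)^2+\Var_{\theta^\star}[\Pi_{zy}w]+(\Delta_{zy}w)^2},\qquad w\coloneqq q/p_{\theta^\star}.
\]
Each square root is a Euclidean norm of the values of $w$ on a set of diameter at most five, namely the ball about $z$ together with $y$.
So $S\coloneqq\nabla H$ is proper, regular and $5$-local.
The Hessian of a Euclidean norm is degenerate only in the radial direction, so every $\EE_\theta$ vanishes only on constants.
For $g\in V$ and arbitrary $f$,
\[
\EE_{\theta^\star}(f,g)=\operatorname{avg}\Cov_{\theta^\star}(\Pi_{zy}f,g)=\Cov_{\theta^\star}(f,g).
\]
Thus $\A_{\theta^\star}g=\E_{\theta^\star}[g]-g$ on $V$, and $\eff_S(\theta^\star)=1$.
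\end{example}

\begin{remark}[Comparison with \citet{Koehler2023}]
Their bound for score matching is proved at one distribution with a sparse cut.
Example~\ref{exm:oracle} shows that, for $r\geq5$, no argument at one distribution can apply to all $r$-local rules.
Both of our proofs use concavity to compare the rule at different parameters.
\end{remark}

\section{Conclusion}

For regular proper scoring rules on the Boltzmann machine, a bounded loss of efficiency requires radius $p-O(\log p)$, and radius $p-2$ already gives full efficiency.
For arbitrary proper scoring rules, the critical radius lies between $(1/2-o(1))p$ and $p-2$.
We have not closed the logarithmic gap in the first case or the factor of two in the second.
The lower bounds hold for large $p$, use low temperatures, and concern rules fixed before the data are seen.
They do not cover a rule chosen from a pilot estimate, as Example~\ref{exm:oracle} would allow.

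\clearpage
\appendix

\section{Construction of separating facets}
\label{sec:facet}

In this section the coordinates take values in $\{0,1\}$.
We write $|y|$ for the number of ones in $y$, and call $\{|y|=j\}$ the $j$th level.
An affine form $\lambda$ with integer coefficients is \emph{rigid} if every quadratic that vanishes on $\{\lambda\in\{0,1\}\}$ is a multiple of $\lambda(\lambda-1)$.

\subsection{Auxiliary lemmas}

\begin{lemma}
\label{lem:lift}
Let $\sigma(s)$ be an integer linear form with nonzero coefficients at $s_1$ and $s_2$.
Let $\mu(z)$ be an integer affine form in separate variables.
If $\sigma-\mu(z)$ is rigid as a form in $s$ for all $z$ in a determining set, then $\lambda(s,z)\coloneqq\sigma(s)-\mu(z)$ is rigid.
\end{lemma}

\begin{proof}
Let a quadratic $\tau$ vanish on $\{\lambda\in\{0,1\}\}$.
Subtract a multiple of $\lambda(\lambda-1)$ to remove its $s_1s_2$ term.
For $z$ in the determining set, $\tau(\,\cdot\,,z)$ is a multiple of $\lambda(\,\cdot\,,z)\{\lambda(\,\cdot\,,z)-1\}$ with no $s_1s_2$ term, so it is zero.
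Hence $\tau(s,\,\cdot\,)=0$ for every $s$.
\end{proof}

Let $\sigma_\ell$ be the linear form with five coefficients equal to $1$, and seven further coefficients equal to $2^i$ for each $0\leq i<\ell$.
With $L=2^\ell$, its maximum is $7L-2$.

\begin{lemma}
\label{lem:slack}
The form $\sigma_\ell-c$ is rigid for every integer $c\in[2L-1,5L-2]$.
\end{lemma}

\begin{proof}
For $\ell=0$, let $\tau$ vanish on levels $c$ and $c+1$ of $\{0,1\}^5$, where $1\leq c\leq3$.
The difference of $\tau$ along one coordinate is affine in the other four and vanishes on their level $c$.
Its linear coefficients are therefore equal.
It follows that all second-order coefficients of $\tau$ are equal.
Subtracting a multiple of $(\sigma_0-c)(\sigma_0-c-1)$ leaves an affine function that vanishes on two consecutive levels, and this is zero.

For the induction step, let $c\in[4L-1,10L-2]$.
Choose $0\leq i\leq5$ with $(i+4)L-1\leq c\leq(i+5)L-2$.
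Then $c-jL\in[2L-1,5L-2]$ for $j=i,i+1,i+2$.
These three levels of $\{0,1\}^7$ are determining: they contain a two-dimensional face in every pair of directions, so a quadratic vanishing on them is affine, and hence zero.
Lemma~\ref{lem:lift} shows that $\sigma_{\ell+1}-c$ is rigid.
\end{proof}

The next lemma gives a form with a determining set of small values, followed by an exponentially long gap.

\begin{lemma}
\label{lem:gap}
There is an absolute constant $k$ with the following property.
For every sufficiently large even $m$, there is an integer affine form $\mu$ in $20(m+1)$ variables such that
\begin{enumerate}
\item the set $\{0\leq\mu\leq2\}$ is determining;
\item $\mu$ takes a value above $k$, and the least such value $\gamma$ satisfies $3^{m/20}<\gamma\leq3^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D\coloneqq3^m-2^m$, which is coprime to $6$.
Since $(-2/3)^m\equiv1\pmod D$, we can define integers $a_i\in(D,2D)$ for $i\in\Z/m\Z$ by $a_i\equiv(-2/3)^i\pmod D$.
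Then $a_0=D+1$, and $3a_{i+1}+2a_i=n_iD$ with integers $6\leq n_i\leq9$.
Take twenty items of each of the $m+1$ types of weight $D,a_0,\dots,a_{m-1}$.
Let $\mu(z)$ be the total weight of the items selected by $z$, minus $18D$.

(1): A \emph{bundle} is a set of items of one of three kinds:
\begin{enumerate}
\item[(a)] nine items of weight $D$;
\item[(b)] one item of weight $a_0$ and eight of weight $D$;
\item[(c)] three items of weight $a_{i+1}$, two of weight $a_i$, and $9-n_i$ of weight $D$.
\end{enumerate}
Bundles of kind (b) weigh $9D+1$, and the others weigh $9D$.
Split the items into halves $J$ and $J'$, each with ten items of every type.

We claim that the indicator vectors of the bundles in $J$ affinely span $\R^J$.
Suppose an affine function vanishes on them.
Swapping items shows that its coefficients depend only on the type.
Subtract a multiple of $(\text{total weight}-9D)$ so that the type $D$ has coefficient zero.
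The result still vanishes on kinds (a) and (c).
By (a), its constant term is zero.
By (c), its coefficients $c_i$ on the types $a_i$ satisfy $3c_{i+1}+2c_i=0$ cyclically, so they are zero.
The original function is thus a multiple of $(\text{total weight}-9D)$, and (b) makes it zero.
This proves the claim, and the same holds for $J'$.

Let a quadratic $\tau$ vanish on $\{0\leq\mu\leq2\}$.
It vanishes on the union of any bundle in $J$ and any bundle in $J'$.
Taking mixed differences and using the claim, all its second-order coefficients between $J$ and $J'$ are zero.
Any two items are separated by some such split, so $\tau$ is affine.
It vanishes on a product of affinely spanning sets, so $\tau=0$.

(2): Suppose $0<v\coloneqq\mu(z)\leq3^{m/20}$.
Then $z$ selects at most $18$ items.
Hence $v\equiv\sum_i\alpha_i(-2/3)^i\pmod D$ for integers $\alpha_i\geq0$ with $\sum_i\alpha_i\leq18$.
The support of $\alpha$ together with $0$ has at most $19$ elements of $\Z/m\Z$.
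Cutting the cycle at the longest gap, we may take the exponents in an interval $[-i_0,i_1]$ that contains $0$, with $i_0+i_1\leq18m/19$.
Then
\[
2^{i_0}3^{i_1}\Bigl\{\sum_i\alpha_i(-2/3)^i-v\Bigr\}
\]
is an integer multiple of $D$.
Its absolute value is at most $(18+3^{m/20})3^{18m/19}$, which is less than $D$ for large $m$.
So $v=\sum_i\alpha_i(-2/3)^i$ as rational numbers.

For $j\geq0$, put $\kappa_j\coloneqq\sum_{i\geq j}\alpha_{-i}(-3/2)^{i-j}\in\Z[1/2]$.
We have $\kappa_0=v-\sum_{i>0}\alpha_i(-2/3)^i$ and $\kappa_{j+1}=-\frac23(\kappa_j-\alpha_{-j})$.
So each $\kappa_j$ also lies in $\Z[1/3]$, and is an integer.
Thus $\kappa_0$ arises from $0$ by multiplications by $-3/2$ and at most $18$ additions of $1$, with all intermediate results integral.
A run of $n$ multiplications starts from a multiple of $2^n$, so it at most squares the absolute value.
Therefore $|\kappa_0|$, and hence $v\leq|\kappa_0|+18$, is bounded by an absolute constant $k$.
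Finally, $\mu$ takes the value $D$, and $k<D\leq3^m$.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:facet}}

Let $m$ be the least even integer with $3^{m/20}\geq p^2$, and take $\mu$, $k$ and $\gamma$ from Lemma~\ref{lem:gap}.
Choose $L=2^\ell$ with $8\gamma/p\leq L<16\gamma/p$.
Then $L\geq8p$ and $m,\ell=O(\log p)$.
Put
\[
n\coloneqq p-20(m+1)-5-7\ell=p-O(\log p),
\]
so that $n\geq p/2$ for large $p$.
Let $w$ be the least integer such that
\[
c\coloneqq7L-1+wn-\gamma\geq3L.
\]
Then $3L\leq c\leq4L$.
This gives $\gamma/2\leq\gamma-4L\leq wn\leq\gamma$, and hence $L/32\leq w\leq L/4$.
With $y\in\{0,1\}^n$, define a form in $p$ variables by
\[
\lambda(s,y,z)\coloneqq\sigma_\ell(s)+w|y|-\mu(z)-c,\qquad t\coloneqq\frac{\lambda(\lambda-1)}2.
\]

The set $\{|y|\leq2\}\times\{0\leq\mu(z)\leq2\}$ is a product of determining sets, so it is determining.
On it, $c+\mu(z)-w|y|\in[2L-1,5L-2]$.
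By Lemmas~\ref{lem:lift} and~\ref{lem:slack}, $\lambda$ is rigid.
So $t$ takes values in $\{0,1,2,\dots\}$ and satisfies the first condition for a separating facet.

Note that $t\leq1$ if and only if $-1\leq\lambda\leq2$.
If $\mu(z)>k$, then
\[
\lambda\leq7L-2+wn-\gamma-c=-1.
\]
Equality is attained, and it requires $|y|=n$.
Let $B$ be the set of these points of equality; it lies in $\{t=1\}$.
Every other point with $t\leq1$ has $\mu(z)\leq k$.
There $w|y|\leq c+k+2\leq5L$, so $|y|\leq160$.
Hence $B$ is at distance at least $n-160=p-O(\log p)$ from $\{t\leq1\}\setminus B$.
\qed

\section{Proof of Proposition~\ref{prp:control}}
\label{sec:control}

The assumptions imply that $\Phi\geq0$, that $\Phi$ vanishes on constants, and that $\Phi$ is subadditive.
Suppose that $g_1$ and $g_2$ have supports at distance more than $r$, and that $w,w+g_1,w+g_2\in\Q$.
Integrating the derivative along $g_1$ and using locality gives
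\begin{equation}
\label{eq:splice}
\Phi(w+g_1+g_2)=\Phi(w+g_1)+\Phi(w+g_2)-\Phi(w).
\end{equation}
For $v\colon B\to(0,1]$ and $\lambda>0$, define
\[
\Psi(v)\coloneqq\inf\{\Phi(w)\mid0<w\leq1,\ w|_B=v\},\qquad
M(\lambda)\coloneqq\sup\{\Psi(v)\mid\log v\text{ is }\lambda\text{-Lipschitz}\}.
\]
Since $\Psi(cv)\leq c\Psi(v)$ for $0<c\leq1$, the supremum may be restricted to $\max v=1$.
In particular, $M$ is finite, and it is nondecreasing.
For $u\in V$ with $u\leq0$, the tangent inequality for $\Phi$ at $e^u$ gives
\begin{equation}
\label{eq:tangent}
\Phi(e^u)+\sum_{b\in B}\partial_b\Phi(e^u)\{v(b)-e^{u(b)}\}\leq\Psi(v)+\varepsilon(u).
\end{equation}
We first bound $M$ in terms of $\varepsilon$, and then use \eqref{eq:tangent} to bound the gradient.

\emph{Step 1: quadratics with a single peak.}
Let $P\coloneqq p+r+1$ and $\beta\coloneqq(1-1/p)^{1/2}$.
For $y\in\X$, define $u_y\in V$ by
\[
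u_y(x)\coloneqq-\frac{j(P-j)}p,\qquad j=\dist(x,y).
\]
Then $u_y(y)=0$ and $u_y(x)\leq-\min\{j,r+1\}$.
Let distinct $b,b'\in B$ be at distances $j,j'$ from $y$.
The triangle inequality through $y$ and through $-y$ gives $r+2\leq j+j'\leq2p-r-2$.
Therefore
\[
|u_y(b)-u_y(b')|=\frac{|j-j'|\,|P-j-j'|}p\leq\beta^2\dist(b,b').
\]
Put $\varepsilon_\lambda\coloneqq\max_y\varepsilon(\lambda u_y)$, and take $u=\lambda u_y$ and $v=e^u|_B$ in \eqref{eq:tangent}.
If $y\notin B$, then $v\leq e^{-\lambda}$.
We obtain
\begin{equation}
\label{eq:peak}
\Phi(e^{\lambda u_y})\leq\varepsilon_\lambda+M(\beta^2\lambda)\times
\begin{cases}1,&y\in B,\\ e^{-\lambda},&y\notin B.\end{cases}
\end{equation}

\emph{Step 2: positive combinations of peaks.}
Let $\lambda\geq\lambda_0\coloneqq(p+1)\log2/(1-\beta)$, and suppose that $w\in\Q$ satisfies
\begin{equation}
\label{eq:mild}
|\log w(x)-\log w(y)|\leq\beta\lambda\min\{\dist(x,y),r+1\}\qquad\text{for all }x,y.
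\end{equation}
The matrix with entries $w(y)e^{\lambda u_y(x)}/w(x)$ has unit diagonal, and its other entries are at most $2^{-p-1}$.
By the Neumann series, its inverse maps the all-ones vector to some $c\in[0,2]^\X$.
Thus $w=\sum_yc_yw(y)e^{\lambda u_y}$, and
\begin{equation}
\label{eq:hull}
\Phi(w)\leq2\sum_yw(y)\Phi(e^{\lambda u_y}).
\end{equation}

\emph{Step 3: reducing the Lipschitz constant.}
Let $\log v$ be $\beta\lambda$-Lipschitz with $\max v=1$.
Extend $v$ by $w(x)\coloneqq\max_{b\in B}v(b)e^{-\beta\lambda\dist(x,b)}$, so that $\log w$ is $\beta\lambda$-Lipschitz on $\X$.
Put $\tau_i\coloneqq e^{-i\beta\lambda}$, $\tau_\infty\coloneqq0$ and $w_{i,j}\coloneqq\min\{\tau_i,\max\{w,\tau_j\}\}$.
The sets $\{w>\tau_{i+1}\}$ and $\{w<\tau_{i+r+1}\}$ are at distance more than $r$.
Hence \eqref{eq:splice} gives
\[
\Phi(w_{i,\infty})=\Phi(w_{i,i+r+1})+\Phi(w_{i+1,\infty})-\Phi(w_{i+1,i+r+1}).
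\]
The last term can be dropped for an upper bound.
Since $w_{0,\infty}=w$ and $w_{p,\infty}$ is constant, we get $\Phi(w)\leq\sum_{i<p}\Phi(w_{i,i+r+1})$.
Each $w_{i,i+r+1}$ is at most $1$ and satisfies \eqref{eq:mild}.
With $C_0\coloneqq p2^{p+1}$, \eqref{eq:peak} and \eqref{eq:hull} yield
\begin{equation}
\label{eq:reduce}
M(\beta\lambda)\leq C_0\{M(\beta^2\lambda)+\varepsilon_\lambda\},\qquad\lambda\geq\lambda_0.
\end{equation}

\emph{Step 4: an exponential gain.}
Let $w_\ast$ equal $e^{-\beta\lambda}$ on $B$ and $1$ elsewhere.
It satisfies \eqref{eq:mild}.
Suppose $w_\ast\leq w\leq1$.
Then \eqref{eq:splice} gives $\Phi(w)=\sum_{b\in B}\Phi(1-\{1-w(b)\}1_{\{b\}})$.
Each summand is a nonnegative convex function of $w(b)$ that vanishes at $1$.
Hence $\Phi(w)\leq\Phi(w_\ast)$.
If $\log v$ is $(\beta\lambda/p)$-Lipschitz and $\max v=1$, the extension of $v$ by $1$ is such a $w$.
By \eqref{eq:peak} and \eqref{eq:hull},
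\begin{equation}
\label{eq:gain}
M(\beta\lambda/p)\leq\Phi(w_\ast)\leq C_0\{e^{-\beta\lambda}M(\beta\lambda)+\varepsilon_\lambda\},\qquad\lambda\geq\lambda_0.
\end{equation}

\emph{Step 5: the gradient bound.}
Fix $k$ with $\beta^k\leq1/p$.
Then fix $\lambda$ so large that
\[
\beta^k\lambda\geq\lambda_0,\qquad C_0^{k+1}e^{-\beta\lambda}\leq\tfrac12,\qquad\beta^2\lambda+3\leq\beta\lambda.
\]
Let $\U\coloneqq\{\beta^i\lambda u_y\mid0\leq i<k,\ y\in\X\}$ and $\bar\varepsilon\coloneqq\sum_{u'\in\U}\varepsilon(u')$.
Applying \eqref{eq:reduce} $k$ times and then \eqref{eq:gain}, we find
\[
M(\beta\lambda)\leq C_0^k\{M(\beta\lambda/p)+\bar\varepsilon\}\leq\tfrac12M(\beta\lambda)+2C_0^{k+1}\bar\varepsilon.
\]
So $M(\beta\lambda)\leq4C_0^{k+1}\bar\varepsilon$.

Let $u\in V$ be within distance $1$ of $\conv(\U\cup\{0\})$.
It is $(\beta^2\lambda+2)$-Lipschitz on $B$, and its oscillation is bounded in terms of $p$ and $r$.
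Adding a constant does not change $\nabla\Phi(e^u)$, so assume $\max u=-1$.
For $b\in B$, take $v=\exp(u\pm1_{\{b\}})|_B$ in \eqref{eq:tangent}.
Both choices satisfy $v\leq1$ and have $\beta\lambda$-Lipschitz logarithms.
Since $\Phi(e^u)\geq0$, we conclude that
\[
|\partial_b\Phi(e^u)|\leq2e^{-u(b)}\{M(\beta\lambda)+\varepsilon(u)\}\leq C\{\bar\varepsilon+\varepsilon(u)\}.
\]
Summing over $b$ and adding $\varepsilon(u)$ proves the proposition.
\qed

\section{Proof of Proposition~\ref{prp:code}}
\label{sec:code}

Let $a$ be a standard Gaussian vector in $\R^p$, and put
\[
\omega\coloneqq a/\sqrt p,\qquad\alpha(x)\coloneqq\ang{\omega,x},\qquad\delta\coloneqq p^52^{-p},\qquad B\coloneqq\{|\alpha|\leq\delta\}.
\]
The set $B$ is a superlevel set of the quadratic $-\alpha^2$.
We show that it has both properties with probability tending to one.

\emph{Step 1: distances.}
If $1\leq\dist(x,y)\leq p/2$, the correlation of $\alpha(x)$ and $\alpha(y)$ lies in $[0,1-2/p]$.
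Their joint density is then at most $\sqrt p/(2\pi)$, so $\Pr(x,y\in B)\leq\delta^2\sqrt p$.
By Hoeffding's inequality, at most $4^pp^{-25/2}$ pairs are within distance $p/2-\frac52\sqrt{p\log p}$.
The expected number of such pairs of distinct points in $B$ is at most $p^{-2}$.

\emph{Step 2: low-order moments of $B$.}
Let $N$ be a standard Gaussian variable, and $\mathrm{He}_m$ the probabilists' Hermite polynomials.
For $0\leq i\leq4$, define
\[
\psi_i(s)\coloneqq\frac{(s/\delta)^i1_{\{|s|\leq\delta\}}}{\Pr(|N|\leq\delta)},\qquad c_{i,m}\coloneqq\E[\psi_i(N)\mathrm{He}_m(N)].
\]
Cram\'er's inequality $|\mathrm{He}_m(s)|\leq1.09\sqrt{m!}\,e^{s^2/4}$ \citep[Section~22.14]{Abramowitz1964} gives $c_{i,m}^2/m!=O(1)$ uniformly in $m$.
Also, $\sum_mc_{i,m}^2/m!=\E[\psi_i(N)^2]=O(1/\delta)$.

Fix $i$.
For $U\subset\{1,\dots,p\}$, write $x_U\coloneqq\prod_{j\in U}x_j$ and $Y_U\coloneqq2^{-p}\sum_xx_U\psi_i(\alpha(x))$.
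We claim that, for $k\leq4$,
\begin{equation}
\label{eq:moments}
\E\sum_{|U|=k}(Y_U-c_{i,k}\omega_U)^2=O(p^{-1/2}).
\end{equation}
The Hermite expansion gives $\E[Y_Ua_U]=p^{-k/2}c_{i,k}$.
So $c_{i,k}\omega_U$ is the orthogonal projection of $Y_U$ onto $a_U$.
Let $\zeta$ be uniform on $\X$, and $\rho\coloneqq p^{-1}\sum_j\zeta_j$.
Mehler's formula gives
\[
\E[Y_U^2]=\sum_{m\geq0}\frac{c_{i,m}^2}{m!}\E[\zeta_U\rho^m].
\]
The terms with $m<k$ vanish.
The term $m=k$ equals $c_{i,k}^2p^{-k}$, which is the squared norm of the projection.
Hence the left-hand side of \eqref{eq:moments} equals $\E[K(\zeta)R(\rho)]$, where
\[
K(\zeta)\coloneqq\sum_{|U|=k}\zeta_U,\qquad R(\rho)\coloneqq\sum_{m>k}\frac{c_{i,m}^2}{m!}\rho^m.
\]
We split this expectation into three parts.
\begin{itemize}
\item For $|\rho|\leq1/2$, we have $R=O(|\rho|^{k+1})$.
Since $\E K^2\leq p^k$ and $\E\rho^{2k+2}=O(p^{-k-1})$, this part is $O(p^{-1/2})$.
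\item For $1/2<|\rho|<1$, we have $|\rho|\leq1-2/p$, so $R=O(p)$.
As $|K|\leq p^4$, this part is $O(p^5e^{-p/8})$.
\item For $|\rho|=1$, we have $R=O(1/\delta)$.
This part is $O(p^42^{-p}/\delta)=O(1/p)$.
\end{itemize}
This proves \eqref{eq:moments}.

Let $\norm{\,\cdot\,}$ and $(\,\cdot\,,\,\cdot\,)$ now denote the norm and inner product of $L^2$ under the uniform distribution.
With probability tending to one, $\omega\neq0$, $\norm\omega_\infty=o(1)$, and
\begin{equation}
\label{eq:average}
2^{-p}\sum_xF(x)\psi_i(\alpha(x))=\sum_{k=0}^4c_{i,k}F^{(k)}(\omega)+o(1)\norm F
\end{equation}
uniformly over $i\leq4$ and multilinear polynomials $F$ of degree at most four.
Here $F^{(k)}$ is the homogeneous part of degree $k$.
Fix such an $\omega$.

\emph{Step 3: $B$ is determining.}
Call a quadratic $u$ \emph{flat} if $u(x-s\omega)=u(x)$ as polynomials in $x\in\R^p$ and $s\in\R$.
Write a flat quadratic as $u=c+\sum_jv_jx_j+\sum_{j<l}Q_{jl}x_jx_l$, and let $F$ be the multilinear representation of $u^2$.
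For small $s$, $F(s\omega)$ is the mean of $u^2$ under the product distribution with mean $s\omega$.
By flatness and independence,
\[
F(s\omega)=c^2+\sum_jv_j^2(1-s^2\omega_j^2)+\sum_{j<l}Q_{jl}^2(1-s^2\omega_j^2)(1-s^2\omega_l^2).
\]
Thus $F^{(0)}=\norm u^2$, and $F^{(k)}(\omega)=o(1)\norm u^2$ for $k\geq1$.
Bonami's lemma \citep[Section~9.1]{ODonnell2014} gives $\norm F\leq9\norm u^2$.
Moreover, $c_{i,0}\to m_i\coloneqq\frac12\int_{-1}^1s^i\,\mathrm ds$.
By \eqref{eq:average} and polarization, all flat $u,u'$ satisfy
\[
2^{-p}\sum_xu(x)u'(x)\psi_i(\alpha(x))=m_i(u,u')+o(1)\norm u\norm{u'}.
\]

Let $u_0,u_1,u_2$ be flat with $\deg u_i\leq2-i$, and put $\tau\coloneqq\sum_{i=0}^2(\alpha/\delta)^iu_i\in V$.
Then
\[
2^{-p}\sum_x\tau(x)^2\psi_0(\alpha(x))=\sum_{i,i'=0}^2m_{i+i'}(u_i,u_{i'})+o(1)\sum_{i=0}^2\norm{u_i}^2.
\]
The matrix $(m_{i+i'})$ is positive definite, and $\psi_0(\alpha)$ is supported on $B$.
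So for large $p$ the linear map $(u_0,u_1,u_2)\mapsto\tau|_B$ is injective.
Flatness imposes at most $p+1$ linear conditions on $u_0$, one on $u_1$, and none on $u_2$.
The triples therefore form a space of dimension at least $(d-p)+p+1=\dim V$.
Hence restriction to $B$ is injective on $V$.
\qed

\end{document}
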